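# The minimax risk in partial linear models at all noise levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the slope in a partial linear model with uniform random design and a nuisance function of Sobolev smoothness $\beta$. The noise level $\sigma$ may tend to zero at any speed, or be zero. We find the minimax risk, with its exact constant, in every regime. The second order term of Golubev and Härdle is the tail of an efficiency function that governs the risk for $\sigma\asymp n^{-\beta}$. Below this level the risk is linear in $\sigma$, up to a logarithm. Without noise it has the order $n^{-2\beta-2}\log^{2-2\beta}n$, smaller than the optimal Monte Carlo rate $n^{-2\beta-1}$. For a scalar slope the noiseless constant depends on the predictor through its Gini mean difference instead of its variance.

*Key words and phrases.* Partial linear model, small noise, exact minimax constant, random design, divided differences.

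## 1 Introduction

Suppose that a vector $\theta\in\mathbf R^d$ is to be recovered from the pairs $(X_i,Y_i)$, where

$$Y_i=\theta^TZ_i+m(X_i)+\sigma\xi_i,\qquad i=1,\dots,n. \tag{1}$$

The $X_i$ are uniform on $[0,1]$, the $\xi_i$ are standard Gaussian, and all these variables are independent. For a given integer $\beta\ge1$ the nuisance function lies in

$$W_2^\beta=\Big\{m:\ \int_0^1(m^{(\beta)})^2\le L,\quad\int_0^1m=0\Big\}.$$

The predictors $Z_i$ are known and nonrandom, and may depend on $n$. We assume that they are uniformly bounded, that $\sum_iZ_i=0$, and that their empirical distribution converges weakly to a law $Q$ with nonsingular covariance matrix $V$. For fixed $A>0$ and $u\ne0$ the minimax risk is

$$R_n(u)=\inf_{\widehat\theta}\ \sup_{\|\theta\|\le A}\ \sup_{m\in W_2^\beta}\mathbf E\{u^T(\widehat\theta-\theta)\}^2 .$$

For fixed $\sigma>0$, Golubev and Härdle (1997) obtained two terms of this risk by the method of Pinsker (1980). Dalalyan, Golubev and Tsybakov (2006) carried the theory over to a nonlinear model. In terms of

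$$s=\sigma n^\beta/\sqrt L$$

the expansion for (1) reads

$$R_n(u)=\frac{\sigma^2}{n}\,u^TV^{-1}u\,\Big[1+\{C(\beta)+o(1)\}\,s^{-2/(2\beta+1)}\Big], \tag{2}$$

where $C(\beta)=(2\beta+1)^{1/(2\beta+1)}\{\beta/(\pi(\beta+1))\}^{2\beta/(2\beta+1)}$.

Both terms of (2) vanish with $\sigma$. Yet even exact observations do not determine $\theta$, since $m$ is unknown. We ask how large the risk caused by the nuisance function itself is, and what replaces (2) once the second term catches up with the first.

Known results suggest the order $\sigma^2/n+n^{-2\beta-1}$. An intercept in (1) would be the integral of the regression function. Without noise, $n^{-2\beta-1}$ is the best mean square error of randomized integration, Bakhvalov (1959). Blanchet, Chen, Lu and Ying (2023) found the sum of the two terms for integration of Hölder functions under small noise. For recovery of the whole function, rates at all noise levels are due to DeVore, Nowak, Parhi, Petrova and Siegel (2025). Slopes have been studied without noise in spatial statistics, where Datta and Stein (2025) give conditions for consistent estimation. We know of no earlier determination of the minimax rate for the slope in (1) as $\sigma\to0$.

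The suggested order turns out to be wrong. We prove that for fixed $L$ and every bounded sequence $\sigma=\sigma_n\ge0$

$$R_n(u)\asymp\frac{\sigma^2}{n}+\frac{\sigma}{n^{\beta+1}\log^{\beta-1}(2+1/s)}+\frac1{n^{2\beta+2}\log^{2\beta-2}n}, \tag{3}$$

where the middle term is zero if $\sigma=0$. We also find the exact constants, including those at the two transitions.

The gain comes from rare groups of nearly coincident design points. Removing $m$ by differencing is a familiar device, see Yatchew (1997) and Wang, Brown and Cai (2011). Close points of a random design are also known to improve the estimation of a fixed noise variance, see Shen, Gao, Witten and Han (2020), Aronow and Lopatto (2026), and the two-scale construction of Dobriban, Mukherjee, Robins and Wang (2026). In our problem the useful groups consist of $\beta+1$ points on $\beta$ separated scales. The main step is to show that asymptotically they carry all the information about $\theta$.

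Sections 2 and 3 give matching lower and upper bounds for $s\to0$. Section 4 treats the remaining noise levels and connects them with (2). The proofs are in Section 5.

## 2 A lower bound

Put

$$\kappa=\frac{2^{\beta-1/2}}{(\beta-1)!},\qquad\tau_n=\kappa\,s\,n\log^{\beta-1}n .$$

When $s\to0$ it suffices, by passing to subsequences, to consider two cases:

$$\text{(I)}\quad s\to0,\ \ \tau_n\to\infty;\qquad\qquad\text{(II)}\quad\tau_n\to\tau\in[0,\infty).$$

Let $\zeta=(Z'-Z'')/\sqrt2$, where $Z',Z''$ are independent with law $Q$. Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta$, and let $\Gamma_1<\Gamma_2<\dots$ be an independent Poisson process of unit intensity on $(0,\infty)$. The random matrix

$$S_\tau=\sum_{j=1}^\infty\frac{\zeta_j\zeta_j^T}{\tau^2+\Gamma_j^2}$$

is almost surely finite and positive definite. We show in Section 5.2 that $\mathbf ES_\tau^{-1}$ is finite. Define

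$$\Delta_n=\begin{cases}\dfrac{2\sigma\sqrt L}{\pi\kappa\,n^{\beta+1}\log^{\beta-1}(1/s)}\,V^{-1}&\text{in case (I)},\\[3mm]\dfrac{L}{\kappa^2\,n^{2\beta+2}\log^{2\beta-2}n}\,\mathbf ES_\tau^{-1}&\text{in case (II)}.\end{cases} \tag{4}$$

**Theorem 1** *In cases (I) and (II),*

$$R_n(u)\ge\{1+o(1)\}\,u^T\Delta_nu .$$

Theorem 2 below shows that equality holds. In case (I) the number of informative groups of points tends to infinity, and a law of large numbers produces the matrix $V$. In case (II) a few groups dominate, and the normalized information $S_\tau$ remains random in the limit.

For $d=1$ and $\tau=0$ the constant is elementary. Let $G=\mathbf E|Z'-Z''|$ be the Gini mean difference of $Q$. Since $\int_0^\infty(1-e^{-q/y^2})\,dy=\sqrt{\pi q}$, we have $\mathbf Ee^{-\lambda S_0}=\exp(-G\sqrt{\pi\lambda/2})$. Integration over $\lambda>0$ gives $\mathbf ES_0^{-1}=4/(\pi G^2)$. Hence for $\sigma=0$

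$$R_n(1)=\{1+o(1)\}\,\frac{2L\,\{(\beta-1)!\}^2}{\pi G^2\,n^{2\beta+2}\,(2\log n)^{2\beta-2}} . \tag{5}$$

**Remark 1.** The irregularity of the design is essential. Suppose the $X_i$ run through the grid $(j-1/2)/n$ in any order. Place at each grid point a bump of width $1/n$ with integral zero and an independent Gaussian height of standard deviation $cn^{-\beta}$. Lemma 1 below then gives $R_n(u)\ge c'(\sigma^2/n+n^{-2\beta-1})$. Without noise, independent sampling therefore improves on the grid by a factor of order at least $n\log^{2\beta-2}n$.

## 3 An upper bound

We first explain the idea. Put $x_i=nX_i$, so that the design has unit intensity. Predict $m$ at a design point by polynomial interpolation from $\beta$ neighbours at offsets $t_1,\dots,t_\beta$. The error is proportional to $t_1\cdots t_\beta$, whereas the same operation applied to the $Z_i$ typically leaves a residual of order one. The set of bounded offsets with $|t_1\cdots t_\beta|\le p$ has volume of order $p\log^{\beta-1}(1/p)$. Most of this volume comes from offsets of very different sizes, so we keep only such configurations.

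Let

$$b=s\ \ \text{in case (I)},\qquad b=(\kappa n\log^{\beta-1}n)^{-1}\ \ \text{in case (II)},\qquad\varepsilon=1/\log(1/b).$$

Divide $[0,n]$ into $\lceil n/\sqrt\varepsilon\rceil$ equal cells, of length $\delta\sim\sqrt\varepsilon$. A tuple of indices $D=(i_0,\dots,i_\beta)$ is a *cluster* if $x_{i_0},\dots,x_{i_\beta}$ are exactly the design points of some cell and the *shape* $t=(t_1,\dots,t_\beta)$, $t_k=x_{i_k}-x_{i_0}$, belongs to

$$\mathcal T=\{t:\ t_1>0,\quad|t_k|\le\varepsilon|t_{k+1}|\ \text{ for }k<\beta,\quad|t_\beta|\le\varepsilon\}.$$

For $\varepsilon<1/2$ a cell carries at most one cluster. Indeed, $x_{i_0}<x_{i_1}$ must be its closest pair, and the other points are ordered by their distance from $x_{i_0}$.

For data $v=(v_1,\dots,v_n)$ put

$$v_D=\{v_{i_0}-P(x_{i_0})\}/\sqrt2,$$

where $P$ is the polynomial of degree less than $\beta$ with $P(x_{i_k})=v_{i_k}$ for $k=1,\dots,\beta$. This defines $Y_D$, $\xi_D$ and, coordinatewise, $Z_D$. Further let

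$$a_D=\frac{(-1)^\beta t_1\cdots t_\beta}{\sqrt2\,\beta!},\qquad\zeta_D=\frac{Z_{i_0}-Z_{i_1}}{\sqrt2},\qquad\omega_D(k)=\frac1{s^2+k^2b^2+a_D^2},$$

$$S_n(k)=\sum_D\omega_D(k)\zeta_D\zeta_D^T,\qquad w_n(k)=\sum_D\omega_D(k).$$

Let $\widehat k$ be the least integer in $[0,b^{-1/2}]$ such that $w_n(k)>0$ and $S_n(k)\ge\sqrt\varepsilon\,w_n(k)I$. Here $I$ is the identity, and matrices are ordered as quadratic forms. Define $\widehat\theta$ by the linear equations

$$\sum_D\omega_D(\widehat k)\,\zeta_D\,(Y_D-Z_D^T\widehat\theta)=0. \tag{6}$$

If $\widehat k$ does not exist, put $\widehat\theta=0$. The number $\widehat k$ only protects against an ill-conditioned system, and it equals zero with probability tending to one.

**Theorem 2** *In cases (I) and (II) the estimator (6) satisfies, for every $u\neq0$,*

$$\sup_{\|\theta\|\le A}\ \sup_{m\in W_2^\beta}\mathbf E\{u^T(\widehat\theta-\theta)\}^2\le\{1+o(1)\}\,u^T\Delta_nu .$$

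**Remark 2.** The proof does not use the condition $\int m=0$, and it applies to any i.i.d. errors with mean zero and variance one. The estimator depends on $\sigma$ and $L$ only through $\sigma^2/L$. In particular, (5) is attained without knowledge of $L$. We do not address adaptation to $\beta$ or to a positive value of $\sigma^2/L$.

## 4 The critical noise level

When $s$ is of order one, a positive fraction of the observations is informative. The constant is then given by a variational problem for a Poisson design. An optimization over Gaussian priors of this kind was used by Pathak, Wainwright and Xiao (2024) to characterize, up to constant factors, the risk of recovering a vector in an ellipsoid from random measurements.

Let $\Pi$ be a Poisson process of unit intensity on $[0,T]$. Let $\mathcal K_T$ be the set of kernels given by finite sums

$$K(x,x')=\sum_j\phi_j(x)\phi_j(x'),\qquad\sum_j\int_0^T(\phi_j^{(\beta)})^2\le T.$$

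Write $K_\Pi$ for the matrix of values of $K$ at the ordered points of $\Pi$, and put

$$e_T(s)=\inf_{K\in\mathcal K_T}\frac1T\,\mathbf E\operatorname{tr}(I+s^{-2}K_\Pi)^{-1}.$$

**Theorem 3** *For every $s>0$ the limit $e(s)=\lim_{T\to\infty}e_T(s)$ exists, and for all $T$*

$$0<e_T(s)\le e(s)\le e_T(s)+(2\beta+1)/T. \tag{7}$$

*Put $e(\infty)=1$. If $\sigma$ is bounded and $\sigma n^\beta/\sqrt L\to s_0\in(0,\infty]$, then*

$$R_n(u)=\{1+o(1)\}\,\frac{\sigma^2}{n\,e(s_0)}\,u^TV^{-1}u. \tag{8}$$

*Moreover,*

$$1-e(s)\sim C(\beta)\,s^{-2/(2\beta+1)}\quad(s\to\infty),\qquad e(s)\sim\frac{\pi\kappa}2\,s\log^{\beta-1}(1/s)\quad(s\to0). \tag{9}$$

Thus $e(s)$ is the efficiency relative to a statistician who knows $m$. Its behaviour at infinity is the second order term of (2), and its behaviour at zero is the first line of (4).

Every bounded sequence $\sigma_n$ has a subsequence that falls under case (I), case (II) or Theorem 3. On such a subsequence the right-hand side of (3) has the order of its second, third or first term, respectively. Hence Theorems 1–3 imply (3).

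## 5 Proofs of the theorems

Throughout, $n$ is large and $c,C$ are positive constants not depending on $n$. Put $f(x)=n^\beta L^{-1/2}m(x/n)$ and $\vartheta=n^\beta L^{-1/2}\theta$. The rescaled observations are

$$Y_i'=\vartheta^TZ_i+f(x_i)+s\xi_i,\qquad\int_0^n(f^{(\beta)})^2\le n,\quad\int_0^nf=0. \tag{10}$$

The minimax risk for $\vartheta$ is $r_n(u)=n^{2\beta}R_n(u)/L$. We write $Z$ for the matrix with rows $Z_i^T$.

In Sections 5.1 and 5.2 we put

$$\ell=\log^{\beta-1}(1/b),\qquad N=\kappa nb\ell .$$

In case (I) we have $N\to\infty$, and we set $S=\pi V/2$. In case (II) we have $N\to1$ and $s/b\to\tau$, and we set $S=S_\tau$. In both cases $b\to0$, $s\le Cb$ and $b\ge cn^{-1}\log^{1-\beta}n$. The rescaled form of (4) is

$$n^{2\beta}L^{-1}\Delta_n=\{1+o(1)\}\,b^2N^{-1}\,\mathbf ES^{-1}.$$

We use two facts about interpolation. First, by the Lagrange formula $v_D=c_D^Tv$, where the entries of $\sqrt2\,c_D$ at $i_0,i_1,i_2,\dots,i_\beta$ are $1,\,-1+O(\varepsilon),\,O(\varepsilon),\dots,O(\varepsilon)$, and the other entries vanish. Therefore

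$$Z_D=\zeta_D+O(\varepsilon),\qquad\|c_D\|^2=1+O(\varepsilon). \tag{11}$$

Second, the interpolation error is a multiple of a divided difference, and a divided difference is a B-spline average of the derivative. For the data $f(x_i)$ this gives

$$f_D=a_Dg_D,\qquad g_D=\int f^{(\beta)}(x_{i_0}+r)\,\mu_t(dr), \tag{12}$$

where $\mu_t$ is a probability measure on the convex hull of $0,t_1,\dots,t_\beta$ that depends only on the shape.

### 5.1 Proof of Theorem 1

The first lemma reduces the problem to a bound for an information matrix.

**Lemma 1** *Let $f$ be a centered Gaussian process, independent of the design and the noise, that satisfies the constraints in (10) with probability at least $1-e^{-cn}$. Suppose that the covariance matrix $\Sigma$ of $(f(x_i)+s\xi_i)_{i\le n}$ given the design is almost surely nonsingular, and put $\mathcal I=Z^T\Sigma^{-1}Z$. Then*

$$r_n(u)\ge\mathbf E\,u^T(\mathcal I+Cn^{-2\beta}I)^{-1}u-Cn^{2\beta}e^{-cn}.$$

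*Proof.* Give $\theta$ a fixed smooth density, supported in the ball of radius $A$, with finite Fisher information. Given the design and $\vartheta$, the data are $\mathcal N(Z\vartheta,\Sigma)$. By the van Trees inequality, see Gill and Levit (1995), the conditional Bayes risk matrix is at least the inverse of the sum of $\mathcal I$ and the prior information for $\vartheta$. The latter is $O(n^{-2\beta})$. An estimator of $u^T\vartheta$ may be truncated to the range of this parameter, so the draws of $f$ violating (10) contribute at most $Cn^{2\beta}e^{-cn}$. ∎

Next we describe the clusters. Let $\mathcal F$ be the $\sigma$-field generated by the set of clusters, regarded only as tuples of indices. Put $\bar J=n|\mathcal T|$.

**Lemma 2** *(a) Given $\mathcal F$, the shapes are i.i.d., and $|a_D|/b$ has a density $N\bar J^{-1}\Lambda_n(y)$, $y>0$, with*

$$\Lambda_n(y)\to1,\qquad\Lambda_n(y)\le C\{1+\log_+(1/y)\}^{\beta-1},\qquad\Lambda_n(y)\ge c\ \text{ for }y\le b^{-1/2}.$$

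*Given $\mathcal F$ and all the shapes, the point $x_{i_0}$ of any cluster has a density at most $\{1+o(1)\}/n$.*

*(b) For every continuous function $h$, with probability at least $1-2e^{-c\sqrt n}$,*

$$\sum_Dh(\zeta_D)=\bar J\{\mathbf Eh(\zeta)+o(1)\}.$$

*(c) The matrix $b^2N^{-1}S_n(0)$ converges in distribution to $S$, and $b^2N^{-1}w_n(0)$ is bounded in probability.*

*Proof.* (a) Put $p_*=\varepsilon^{\beta(\beta+1)/2}$. Substitute $|t_\beta|=\varepsilon U_\beta^{1/\beta}$ and $|t_k|=\varepsilon U_k^{1/k}|t_{k+1}|$ for $k<\beta$. The Jacobian is the constant $p_*/\beta!$, and $|t_1\cdots t_\beta|=p_*U_1\cdots U_\beta$. Hence $|\mathcal T|=2^{\beta-1}p_*/\beta!$.

A product of $j$ independent uniform variables has the density $\log^{j-1}(1/p)/(j-1)!$. So the image of Lebesgue measure on $\mathcal T$ under $t\mapsto|t_1\cdots t_\beta|$ has the density

$$\frac{2^{\beta-1}}{\beta!\,(\beta-1)!}\log^{\beta-1}(p_*/p),\qquad0<p<p_*. \tag{13}$$

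Its image under $t\mapsto|a_D|$ thus has the density $\kappa\log^{\beta-1}(a_*/a)$ on $(0,a_*)$, where $a_*=p_*/(\sqrt2\beta!)$.

Given the allocation of indices to cells, the points are independent and uniform in their cells. Conditioning also on $\mathcal F$ leaves the cells independent. The density of a shape is then proportional to the length of the interval available to $x_{i_0}$, which lies between $\delta-2\varepsilon$ and $\delta$. Since $\varepsilon/\delta\to0$, we get uniformly in $y$

$$\Lambda_n(y)=\{1+o(1)\}\,\ell^{-1}\log^{\beta-1}\{a_*/(by)\}\,\mathbf 1\{y<a_*/b\}.$$

The three properties follow from $\log(1/a_*)=o(\log(1/b))$.

Given $\mathcal F$ and the shapes, the cell of a cluster is uniform among all cells by symmetry. Within it, $x_{i_0}$ is uniform on an interval of length at least $\delta-2\varepsilon$. This proves the last assertion of (a).

(b) Each tuple of distinct indices is a cluster with the same probability

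$$\frac n\delta\,n^{-\beta-1}\,|\mathcal T|\,\{\delta+O(\varepsilon)\}\,(1-\delta/n)^{n-\beta-1}\sim n^{-\beta}|\mathcal T|.$$

So the sum has the stated expectation. Moving one design point changes the sum by $O(1)$. By the bounded differences inequality of McDiarmid (1989), a deviation larger than $n^{3/4}$ has probability at most $2e^{-c\sqrt n}$. It remains to note that $\bar J\ge cn\log^{-C}n$.

(c) For a matrix $B\ge0$ put $q_D=\zeta_D^TB\zeta_D$. By (a),

$$\mathbf E\big[e^{-b^2N^{-1}\operatorname{tr}BS_n(0)}\,\big|\,\mathcal F\big]=\prod_D\Big\{1-\frac{\Psi_n(q_D)}{\bar J}\Big\},$$

where

$$\Psi_n(q)=N\int_0^\infty\Big[1-\exp\Big\{-\frac q{N(s^2/b^2+y^2)}\Big\}\Big]\Lambda_n(y)\,dy.$$

By dominated convergence $\Psi_n\to\Psi$. Here $\Psi(q)=\pi q/2$ in case (I), and $\Psi(q)=\int_0^\infty\{1-e^{-q/(\tau^2+y^2)}\}\,dy$ in case (II). The convergence is locally uniform, because $\Psi_n$ is monotone and $\Psi$ is continuous.

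By (b) the product tends in probability to $\exp\{-\mathbf E\Psi(\zeta^TB\zeta)\}=\mathbf Ee^{-\operatorname{tr}BS}$. Hence the Laplace transforms converge. The same calculation with $\zeta_D$ replaced by the number 1 gives the assertion about $w_n(0)$. ∎

We now show that the design points outside isolated clusters are negligible. Fix $H\ge1$ and $0<\eta\le1/8$, and put $\rho=4H\eta$. Call a cluster *good* if $|a_D|\ge\sqrt\varepsilon\,b$ and no design point outside it lies within $3H\eta$ of $x_{i_0}$. Call an index *bad* if it belongs to no good cluster.

For an index $i$, let $q_i$ be the number of other design points within $\rho$ of $x_i$. Let $x_{(j)}$ be the $j$th nearest neighbour of $x_i$, and put

$$d_j=\min\{1,|x_{(j)}-x_i|/\eta\},\qquad\alpha_i=\eta^\beta\,d_1\cdots d_\beta\,d_{\beta+1}^{1/2},\qquad B_n=\sum_{i\ \mathrm{bad}}\frac{q_i+1}{s^2+\alpha_i^2}.$$

Until the end of this subsection, constants $C$ do not depend on $\eta$, and constants $C_\eta$ may. The symbol $o(\cdot)$ refers to $n\to\infty$ with $\eta$ fixed.

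**Lemma 3** $\ \limsup_{n\to\infty}\mathbf P\{b^2N^{-1}B_n>\sqrt\eta\}\le C\sqrt\eta$.

*Proof.* It suffices to show that

$$\mathbf E\,\mathbf 1\{i\text{ is bad}\}\,(q_i+1)\frac{b^2}{b^2+\alpha_i^2}\le\{C\eta+o(1)\}\,b\ell. \tag{14}$$

In case (I), where $b=s$, the lemma then follows by summing over $i$ and applying Markov's inequality. In case (II), where $N\to1$, (14) shows that a bad index with $\alpha_i\le b$ exists with probability at most $C\eta+o(1)$. Outside this event $1/(s^2+\alpha_i^2)\le2/(b^2+\alpha_i^2)$ for all bad $i$, and Markov's inequality applies again.

Given $x_i$, the probability that $q_i=q$ and the offsets of these $q$ neighbours lie in a symmetric set $E\subset[-\rho,\rho]^q$ is at most $|E|/q!$. Write the offsets as $\rho u_1,\dots,\rho u_q$. Note that $d_j\ge|x_{(j)}-x_i|/\rho$ for $j\le q$, and $d_j=1$ for $j>q$. The density of a product of uniform variables gives

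$$\int_{[0,1]^j}\frac{\lambda^2\,du}{\lambda^2+(u_1\cdots u_j)^2}\le C\lambda\log^{j-1}(2+1/\lambda),\qquad\lambda>0,\quad1\le j\le\beta. \tag{15}$$

We split the expectation in (14) according to the value of $q$.

*The terms $q<\beta$.* Here $\alpha_i\ge\eta^\beta|u_1\cdots u_q|$. The term $q=0$ is at most $C_\eta b^2$. By (15) the others are at most $C_\eta b\log^{q-1}(1/b)$. All of them are $o(b\ell)$.

*The terms $q>\beta$.* There are at most $q^{\beta+1}$ ways to specify the $\beta+1$ nearest neighbours in order. After relabelling, $\alpha_i\ge\eta^\beta|u_1\cdots u_\beta|\,|u_{\beta+1}|^{1/2}$. Apply (15) with $\lambda=b\eta^{-\beta}|u_{\beta+1}|^{-1/2}\ge b$, and integrate over $u_{\beta+1}$. The total contribution is at most

$$C\sum_{q>\beta}\frac{(q+1)q^{\beta+1}(2\rho)^q}{q!}\,\eta^{-\beta}b\ell\le C\eta\,b\ell .$$

*The term $q=\beta$.* Denote the offsets by $t_1,\dots,t_\beta$, ordered by absolute value, and write $p=|t_1\cdots t_\beta|=by$. Then $b^2/(b^2+\alpha_i^2)\le C_\eta/(1+y^2)$. For large $n$ the index $i$ belongs to a good cluster, as $i_0$ or $i_1$, if the following three conditions hold:

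1. the point $x_i$ is farther than $\varepsilon$ from the cell boundaries;
2. $y\ge\varepsilon^{1/4}$;
3. $|t_k|\le\varepsilon|t_{k+1}|/4$ for $k<\beta$, and $|t_\beta|\le\varepsilon/4$.

The image of Lebesgue measure on $[-\rho,\rho]^\beta$ under $t\mapsto p$ has the density $2^\beta\log^{\beta-1}(\rho^\beta/p)/(\beta-1)!$ on $(0,\rho^\beta)$. By (13), the image of the part satisfying condition 3 is given by the same formula with $(\varepsilon/4)^{\beta(\beta+1)/2}$ in place of $\rho^\beta$.

At $p=by$, these two densities divided by $\ell$ have the same limit, and both are bounded by $C\{1+\log_+(1/y)\}^{\beta-1}$. By dominated convergence, failure of condition 2 or 3 contributes $o(b\ell)$. Failure of condition 1 contributes at most $C_\eta(\varepsilon/\delta)b\ell=o(b\ell)$. This proves (14). ∎

The next lemma is responsible for the exact constant. For $\gamma>0$ put

$$\|h\|_\eta^2=\frac12\int_{\mathbf R}\big\{\gamma\eta^{-2\beta-1}h^2+\eta^{-1}(h^{(\beta)})^2+\eta\,(h^{(\beta+1)})^2\big\}.$$

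Write $\|\cdot\|_*$ for this norm at $\eta=1$. Then $\|\eta^\beta h(\cdot/\eta)\|_\eta=\|h\|_*$.

**Lemma 4** *For every $\nu>0$ there are $\gamma>0$, $H\ge1$ and a smooth function $\Phi$ supported in $[-H,H]$ such that $\Phi(x)=x^\beta/\beta!$ near zero and $\|\Phi\|_*^2\le1+\nu$.*

*Proof.* By approximating $e^{-|x|}$ we find a smooth compactly supported $\varphi$, equal to one near zero, with $\frac12\int(\varphi^2+\varphi'^2)<1+\nu$.

Choose smooth $\chi_0,\dots,\chi_{\beta-1}$ supported in $(1,2)$ with $\int x^l\chi_j=\mathbf 1\{l=j\}$ for $0\le l<\beta$. Subtract from $\varphi$ the function

$$\sum_{j<\beta}R^{-j-1}\chi_j(x/R)\int_0^\infty r^j\varphi(r)\,dr,$$

and make the analogous correction on the negative half-line. The corrections and their derivatives have $L_2$ norm $O(R^{-1/2})$, so the strict inequality persists for large $R$.

The moments of $\varphi$ of order less than $\beta$ now vanish on each half-line. Its $\beta$-fold integral $\Phi$ from zero therefore has compact support. Finally choose $\gamma$ small enough. ∎

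*Proof of Theorem 1.* Fix $\nu>0$ and take $\gamma,H,\Phi$ from Lemma 4. Constants may depend on $\nu$.

*The prior.* Let $U$ be a centered stationary Gaussian process with covariance function

$$x\mapsto\frac1\pi\int_{\mathbf R}\frac{e^{i\lambda x}\,d\lambda}{\gamma+\lambda^{2\beta}+\lambda^{2\beta+2}} .$$

Put $F(x)=\eta^\beta U(x/\eta)$ and $f=F-n^{-1}\int_0^nF$. The process $F^{(\beta)}$ has a bounded spectral density, and its variance is strictly less than $\pi^{-1}\int(1+\lambda^2)^{-1}d\lambda=1$. By Gaussian concentration, $\int_0^n(F^{(\beta)})^2>n$ has exponentially small probability for each fixed $\eta$.

The reproducing kernel norm of $F$ is $\|\cdot\|_\eta$. Suppose that a function $h$ and vectors $v,z\in\mathbf R^n$ satisfy

$$h(x_i)+sv_i=z_i\quad(i\le n),\qquad\int_0^nh=0. \tag{16}$$

Then the Cauchy–Schwarz inequality gives $(w^Tz)^2\le w^T\Sigma w\,(\|h\|_\eta^2+\|v\|^2)$ for all $w\in\mathbf R^n$. Every $z$ can be interpolated in this way, so $\Sigma$ is nonsingular and

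$$z^T\Sigma^{-1}z\le\|h\|_\eta^2+\|v\|^2. \tag{17}$$

Fix a unit vector $\mathbf e\in\mathbf R^d$ and put $z_i=\mathbf e^TZ_i$. We construct a solution of (16) from local pieces. Let $\chi\ge0$ be smooth, supported in $(-1,1)$, and equal to one near zero.

*Good clusters.* Let $D$ be good, and write $\omega_D=\omega_D(0)$. On the coordinates in $D$ put

$$v=\frac{s\,z_D\,c_D}{a_D^2+s^2\|c_D\|^2}.$$

Let $P$ be the polynomial of degree at most $\beta$ that interpolates the bounded numbers $z_i-sv_i$, $i\in D$. By (12) its derivative of order $\beta$ is $g=a_Dz_D/(a_D^2+s^2\|c_D\|^2)$. By (11),

$$g^2+\sum_{i\in D}v_i^2=\frac{z_D^2}{a_D^2+s^2\|c_D\|^2}\le\omega_D\{(\mathbf e^T\zeta_D)^2+C\varepsilon\}.$$

With $t_0=0$ we have $|t_j-t_l|\ge|t_j|/2$ for $j>l$. So for $k<\beta$ the divided difference of $P$ at $x_{i_0},\dots,x_{i_k}$ is at most

$$\frac C{|t_1\cdots t_k|}\le\frac{C\varepsilon}{|a_D|}\le C\sqrt{\varepsilon\omega_D}$$

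in absolute value. The last step uses $|a_D|\ge\sqrt\varepsilon\,b$ and $s\le Cb$. Since $|t_k|\le\varepsilon$ and $|g|\le C\sqrt{\omega_D}$, Newton's formula gives

$$P(x)=g\,(x-x_{i_0})^\beta/\beta!+P_0(x-x_{i_0}),$$

where $P_0$ has degree less than $\beta$ and coefficients $O(\sqrt{\varepsilon\omega_D})$. Define

$$h_D(x_{i_0}+r)=g\,\eta^\beta\Phi(r/\eta)+P_0(r)\chi(r/\eta).$$

For large $n$ this function equals $P$ at the points of $D$, and it vanishes at all other design points. By Lemma 4,

$$\|h_D\|_\eta^2+\sum_{i\in D}v_i^2\le\omega_D\{(1+\nu)(\mathbf e^T\zeta_D)^2+C_\eta\sqrt\varepsilon\}. \tag{18}$$

*Bad indices.* If $\alpha_i<s$, put $h_i=0$ and $v_i=z_i/s$. Otherwise put $v_i=0$ and

$$h_i(x)=z_i\,\chi\Big(\frac{x-x_i}{\eta d_{\beta+1}}\Big)\prod_{j\le\beta,\ d_j<1}\frac{x-x_{(j)}}{x_i-x_{(j)}}.$$

This function equals $z_i$ at $x_i$ and vanishes at the other design points. In the variable $(x-x_i)/\eta$ it is supported on an interval of length $2d_{\beta+1}$, and its derivative of order $r\le\beta+1$ is bounded by $Cd_{\beta+1}^{\beta-r}/(d_1\cdots d_\beta)$. Hence $\|h_i\|_\eta^2\le C/\alpha_i^2$. In either case

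$$\|h_i\|_\eta^2+v_i^2\le\frac C{s^2+\alpha_i^2}. \tag{19}$$

*Assembling the pieces.* Let $h=\sum h_D+\sum h_i$, with the sums over good clusters and bad indices. The pair $(h,v)$ satisfies the interpolation conditions in (16). The support of $h_D$ meets no other support. The support of $h_i$ meets at most $q_i$ others, so that $\|\sum h_i\|_\eta^2\le\sum(q_i+1)\|h_i\|_\eta^2$. From (18) and (19),

$$\|h\|_\eta^2+\|v\|^2\le(1+\nu)\,\mathbf e^TS_n(0)\mathbf e+C_\eta\sqrt\varepsilon\,w_n(0)+CB_n. \tag{20}$$

It remains to correct the integral. The support of $h$ has measure at most $2H\eta n$, and therefore $(\int_0^nh)^2\le Cn\eta^{2\beta+2}\|h\|_\eta^2$.

Since $\eta\le1/8$, the interval $[0,n]$ contains $n'\ge n/(4\eta)$ disjoint intervals of length $2\eta$ free of design points. Let $\widetilde h$ be the sum of the translates of $\chi(\cdot/\eta)$ to these intervals. Then $\int\widetilde h=cn'\eta$ and $\|\widetilde h\|_\eta^2=Cn'\eta^{-2\beta}$. The multiple of $\widetilde h$ that cancels $\int_0^nh$ thus has squared norm at most $C\eta\|h\|_\eta^2$.

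All bounds are uniform in $\mathbf e$. So (17) and (20) yield

$$\mathcal I\le(1+C\sqrt\eta)\big[(1+\nu)S_n(0)+\{C_\eta\sqrt\varepsilon\,w_n(0)+CB_n\}I\big].$$

Let $\eta$ be small in terms of $\nu$. By Lemmas 2(c) and 3, with probability at least $1-C\sqrt\eta-o(1)$,

$$b^2N^{-1}(\mathcal I+Cn^{-2\beta}I)\le(1+2\nu)\{b^2N^{-1}S_n(0)+\nu I\}.$$

The function $B\mapsto u^T(B+\nu I)^{-1}u$ is bounded and continuous on nonnegative matrices. Lemmas 1 and 2(c) give

$$\liminf_{n\to\infty}Nb^{-2}r_n(u)\ge(1+2\nu)^{-1}\,\mathbf E\,u^T(S+\nu I)^{-1}u-C\sqrt\eta .$$

Let $\eta\to0$ and then $\nu\to0$. Monotone convergence completes the proof. ∎

### 5.2 Proof of Theorem 2

Let $\mathcal E$ be the event that $\widehat k$ exists. On $\mathcal E$ write $\widehat S=S_n(\widehat k)$ and $\omega_D=\omega_D(\widehat k)$.

**Lemma 5** *We have $\mathbf P(\mathcal E^c)\le C\exp(-cn^{1/3})$. The matrix $\mathbf ES^{-1}$ is finite, and*

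$$Nb^{-2}\,\mathbf E\,\mathbf 1_{\mathcal E}\widehat S^{-1}\to\mathbf ES^{-1}.$$

*Proof.* Since $S$ is almost surely positive definite, Lemma 2(c) gives $\mathbf P\{\widehat k=0\}\to1$. Hence $Nb^{-2}\mathbf 1_{\mathcal E}\widehat S^{-1}$ converges in distribution to $S^{-1}$. We show that its second moment is bounded.

Let $J$ be the number of clusters. By Lemma 2(b), the event

$$\Omega=\Big\{J\ge\bar J/2,\quad\sum_D\zeta_D\zeta_D^T\ge JV/2\Big\}\in\mathcal F$$

fails with probability at most $Ce^{-c\sqrt n}$.

Fix an integer $k\in[1,b^{-1/2}]$ and condition on $\mathcal F$, on the event $\Omega$. The variables $k^2b^2\omega_D(k)$ are i.i.d. with values in $[0,1]$, and they exceed a positive constant when $|a_D|\le kb$. By Lemma 2(a) their mean $\mu$ satisfies $J\mu\ge cNk$. Apply Bernstein's inequality to $w_n(k)$ and to each entry of $S_n(k)$. With conditional probability at least $1-Ce^{-cNk}$,

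$$0<k^2b^2w_n(k)\le2J\mu,\qquad k^2b^2S_n(k)\ge J\mu V/4 .$$

In that event $\widehat k\le k$, and so $\widehat S\ge S_n(k)\ge cNb^{-2}k^{-1}I$. Thus

$$\mathbf P\big\{\mathcal E\text{ fails, or }Nb^{-2}\|\widehat S^{-1}\|>Ck\big\}\le Ce^{-cNk}+Ce^{-c\sqrt n}.$$

For the largest admissible $k$ we have $Nk\ge cn\sqrt b\ge n^{1/3}$, which proves the first assertion. On $\mathcal E$ we always have

$$Nb^{-2}\|\widehat S^{-1}\|\le\frac{Nb^{-2}}{\sqrt\varepsilon\,w_n(\widehat k)}\le n^C.$$

Since $N\ge c$, the last two displays bound the second moment. Uniform integrability gives the lemma. ∎

*Proof of Theorem 2.* Let $\widehat\vartheta=n^\beta L^{-1/2}\widehat\theta$. The event $\mathcal E^c$ contributes at most $Cn^{2\beta}\mathbf P(\mathcal E^c)=o(b^2/N)$ to its risk. On $\mathcal E$, relation (11) and the definition of $\widehat k$ give

$$\sum_D\omega_D\zeta_DZ_D^T=\widehat S\,\{I+O(\sqrt\varepsilon)\}.$$

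So (6) has a unique solution, and by (12)

$$\widehat\vartheta-\vartheta=\{I+O(\sqrt\varepsilon)\}W,\qquad W=\widehat S^{-1}\sum_D\omega_D\zeta_D(a_Dg_D+s\xi_D). \tag{21}$$

The bounds in the $O$-terms are nonrandom. Put $W=0$ outside $\mathcal E$.

Given the design, the $\xi_D$ are independent and centered, with variances $\|c_D\|^2$. Given the ordered design points, the indices are attached to them by a uniform random permutation. Exchanging the indices of the closest pair in one cluster preserves this distribution and changes the sign of that $\zeta_D$. It changes none of the quantities $a_D$, $g_D$, $\omega_D$, $\widehat S$, $\mathcal E$. All cross terms therefore vanish, and

$$\mathbf EWW^T=\mathbf E\,\mathbf 1_{\mathcal E}\sum_D\omega_D^2\,(a_D^2g_D^2+s^2\|c_D\|^2)\,\widehat S^{-1}\zeta_D\zeta_D^T\widehat S^{-1}.$$

Everything on the right except $g_D$ is determined by $\mathcal F$ and the shapes. By (12), Jensen's inequality and the last assertion of Lemma 2(a),

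$$\mathbf E(g_D^2\mid\mathcal F,\text{ shapes})\le\frac{1+o(1)}n\int_0^n(f^{(\beta)})^2\le1+o(1),$$

uniformly in $f$. Since $\omega_D(a_D^2+s^2)\le1$, we obtain

$$\mathbf EWW^T\le\{1+o(1)\}\,\mathbf E\,\mathbf 1_{\mathcal E}\widehat S^{-1}.$$

The theorem follows from (21) and Lemma 5. ∎

### 5.3 Proof of Theorem 3

We cut $[0,n]$ into $\lfloor n/T\rfloor$ blocks of length $T$ and a remainder. Two lemmas supply a prior and an estimator on one block.

**Lemma 6** *For every $K\in\mathcal K_T$ there is a kernel $K^0\in\mathcal K_T$ whose functions $\phi_j^0$ have integral zero and vanish at $0$ and $T$ together with their derivatives of order less than $\beta$, and such that*

$$\operatorname{tr}(I+s^{-2}K^0_\Pi)^{-1}\le\operatorname{tr}(I+s^{-2}K_\Pi)^{-1}+2\beta+1 .$$

*Proof.* Suppose $\phi^0$ satisfies these $2\beta+1$ homogeneous conditions and $P$ is a polynomial of degree at most $2\beta$. Integration by parts gives $\int(\phi^0)^{(\beta)}P^{(\beta)}=0$. In particular, no nonzero $P$ satisfies the conditions. So each $\phi_j$ has a unique decomposition $\phi_j=\phi_j^0+P_j$, and orthogonality shows that $K^0\in\mathcal K_T$.

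The quadratic forms $K_\Pi$ and $K^0_\Pi$ agree on the vectors orthogonal to all polynomials of degree at most $2\beta$. This subspace has codimension at most $2\beta+1$. By Cauchy interlacing, each of the two traces exceeds the corresponding trace for the common compression by a number in $[0,2\beta+1]$. ∎

**Lemma 7** *We have $e_T(s)>0$. There is a symmetric matrix function $M=M(\Pi)$ with $0\le M\le I$ such that, with $\mu_1=T^{-1}\mathbf E\operatorname{tr}M$ and $\mu_2=T^{-1}\mathbf E\operatorname{tr}M^2$, the number $\mu_0=2\mu_1-\mu_2-e_T(s)$ is nonnegative and*

$$\mathbf E\|M\phi_\Pi\|^2\le s^2\mu_0\int_0^T(\phi^{(\beta)})^2\quad\text{for all }\phi .$$

*Here $\phi_\Pi$ is the vector of values of $\phi$ on $\Pi$.*

*Proof.* If $\Pi$ has exactly $\beta+1$ points, take a unit vector $w$ orthogonal to the polynomials of degree less than $\beta$. Taylor's formula gives $w^TK_\Pi w\le C_T$ for all $K\in\mathcal K_T$. The trace in the definition of $e_T$ is then at least $(1+C_T/s^2)^{-1}$, so $e_T(s)>0$.

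Consider the functional

$$\mathcal L(M,K)=T^{-1}\mathbf E\operatorname{tr}(2M-M^2-s^{-2}MK_\Pi M).$$

Its maximum over $M$ is attained at $M=(I+s^{-2}K_\Pi)^{-1}$. Hence $\inf_K\max_M\mathcal L=e_T(s)$.

The functions with $0\le M\le I$ form a convex, weakly compact subset of the Hilbert space with squared norm $\mathbf E\operatorname{tr}M^2$. The functional is concave in $M$ and, by Fatou's lemma, upper semicontinuous, hence weakly upper semicontinuous. It is affine on the convex set $\mathcal K_T$. Under these conditions the minimax theorem of Fan (1953) permits exchanging the infimum and the maximum.

So some $M$ satisfies $\mathcal L(M,K)\ge e_T(s)$ for all $K$. Taking $K=0$ gives $\mu_0\ge0$. Taking $K(x,x')=\phi(x)\phi(x')$ and using homogeneity gives the last assertion. ∎

*Proof of Theorem 3.* We use two elementary facts. First, the configuration of design points in a block has a density with respect to the law of $\Pi$. At a configuration of $k$ points it equals

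$$e^T(1-T/n)^{n-k}\prod_{j<k}(1-j/n)\le(1-T/n)^{-T-1}=1+o(1). \tag{22}$$

Second, list the observations in increasing order of $x_i$. The rows of $Z$ then appear in uniform random order, independently of the ordered design points and their errors. Let $B$ be an $n\times n$ matrix determined by these points and errors. Since $\sum Z_i=0$,

$$\mathbf E(Z^TBZ\mid B)=\frac{n\operatorname{tr}B-\sum_{i,j}B_{ij}}{n-1}\,V_n,\qquad V_n=\frac1nZ^TZ\to V. \tag{23}$$

Suppose first that $s\in(0,\infty)$ does not depend on $n$, and fix $\nu\in(0,1)$.

*Lower bound.* Take $K\in\mathcal K_T$. On the blocks let $f$ consist of independent Gaussian processes with covariance $(1-\nu)K^0$, and let $f=0$ on the remainder. By Lemma 6 and Chernoff's bound, the constraints in (10) fail with exponentially small probability. By (22), (23) and Lemma 6,

$$\mathbf E\mathcal I\le\frac{\{1+o(1)\}\,n}{(1-\nu)s^2}\cdot\frac{\mathbf E\operatorname{tr}(I+s^{-2}K_\Pi)^{-1}+2\beta+1}T\,V.$$

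Apply Lemma 1 and Jensen's inequality, optimize over $K$, and let $\nu\to0$. This gives

$$\liminf_{n\to\infty}nr_n(u)\ge\frac{s^2\,u^TV^{-1}u}{e_T(s)+(2\beta+1)/T}. \tag{24}$$

*Upper bound.* Take $M$ from Lemma 7, and note that $\mu_1>0$. Replace $M$ by zero on configurations with more than $k_0$ points. Choose $k_0$ so that the new value $\mu_1'$ of $T^{-1}\mathbf E\operatorname{tr}M$ is at least $(1-\nu)\mu_1$. Let $\mathbf M$ be the block diagonal matrix obtained by applying this function to each block, with zero on the remainder.

By (22) and (23), $\mathbf EZ^T\mathbf MZ=n\{\mu_1'V+o(1)\}$. Moving one design point changes $Z^T\mathbf MZ$ by $O(k_0)$. So this matrix is within $n^{3/4}$ of its mean, except on an event of probability at most $Ce^{-c\sqrt n}$. Put $\widehat\vartheta=0$ on the exceptional event, and otherwise

$$\widehat\vartheta=(Z^T\mathbf MZ)^{-1}Z^T\mathbf MY'.$$

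In the latter case the error is $(Z^T\mathbf MZ)^{-1}Z^Tw$, where $w=\mathbf M(Y'-Z\vartheta)$. By Lemma 7 and (22), uniformly in $f$,

$$\mathbf E\|w\|^2\le\{1+o(1)\}\,ns^2(\mu_0+\mu_2).$$

Apply (23) with $B=ww^T$. The risk multiplied by $n$ is at most

$$\{1+o(1)\}\,\frac{2\mu_1-e_T(s)}{(1-\nu)^2\mu_1^2}\,s^2u^TV^{-1}u .$$

Since $(2\mu_1-e_T)/\mu_1^2\le1/e_T$, letting $\nu\to0$ gives

$$\limsup_{n\to\infty}nr_n(u)\le\frac{s^2\,u^TV^{-1}u}{e_T(s)}. \tag{25}$$

The bounds (24) and (25) hold for every $T$. So $s^2u^TV^{-1}u/\{nr_n(u)\}$ converges, and its limit $e(s)$ satisfies (7). This proves (8) for constant $s$.

For fixed $n$, the risk $r_n$ is nondecreasing in $s$, because independent noise can be added to the data. The ratio $r_n/s^2$ is nonincreasing in $s$, because division of (10) by $s$ gives a model with unit noise whose parameter sets shrink as $s$ grows. These two facts extend (8) to $s\to s_0\in(0,\infty)$.

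*Large $s$.* Put $\psi(t)=t/(1+t)$, and define $\lambda_*$ by

$$\lambda_*^{2\beta+1}=\frac{\pi(\beta+1)(2\beta+1)}{\beta s^2},\qquad\text{so that}\qquad\frac{\beta\lambda_*}{\pi(\beta+1)}=C(\beta)s^{-2/(2\beta+1)}.$$

For $K\in\mathcal K_T$ let $\Xi$ be the matrix with entries $s^{-2}\sum_{x\in\Pi}\phi_j(x)\phi_l(x)$. Then

$$T-\mathbf E\operatorname{tr}(I+s^{-2}K_\Pi)^{-1}=\mathbf E\operatorname{tr}\psi(\Xi).$$

By Lemma 6, the limit $e(s)$ is unchanged if only periodic $\phi_j$ are allowed. Let $K_{kk}$ be the diagonal entries of the integral operator $K$ in the real trigonometric basis of $L_2[0,T]$, and let $\lambda_k$ be the corresponding frequencies. Then $\sum_k\lambda_k^{2\beta}K_{kk}\le T$.

The matrix $\mathbf E\Xi$ has the same nonzero eigenvalues as $K/s^2$. Concavity of $\psi$ therefore gives

$$\mathbf E\operatorname{tr}\psi(\Xi)\le\operatorname{tr}\psi(K/s^2)\le\sum_k\psi(K_{kk}/s^2).$$

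Following Pinsker's argument, use $\psi(t)\le a^2t+(1-a)_+^2$ with $a=(\lambda_k/\lambda_*)^\beta$. Dividing by $T$ and letting $T\to\infty$, we get

$$1-e(s)\le\frac1{s^2\lambda_*^{2\beta}}+\frac{\lambda_*}\pi\int_0^1(1-y^\beta)^2dy=\frac{\beta\lambda_*}{\pi(\beta+1)}.$$

For the converse, fix $R>0$ and let $t_R(y)=\min\{R,(y^{-\beta}-1)_+\}$. Take $K$ diagonal in the trigonometric basis, with $K_{kk}=s^2t_R(\lambda_k/\lambda_*)$. By the definition of $\lambda_*$, the limit of $T^{-1}\sum_k\lambda_k^{2\beta}K_{kk}$ is less than one. So $K\in\mathcal K_T$ for large $T$, and its rank is $J\sim T\lambda_*/\pi$.

Each entry of $\Xi$ has variance at most $2R^2/T$. Since $\psi$ is 1-Lipschitz, the Hoffman–Wielandt inequality gives

$$\mathbf E|\operatorname{tr}\psi(\Xi)-\operatorname{tr}\psi(\mathbf E\Xi)|\le R\,(2J^3/T)^{1/2}.$$

Hence

$$1-e(s)\ge\frac{\lambda_*}\pi\int_0^1\psi(t_R(y))\,dy-CR\lambda_*^{3/2}.$$

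The integral tends to $\beta/(\beta+1)$ as $R\to\infty$. Dividing by $\lambda_*$, and letting first $s\to\infty$ and then $R\to\infty$, proves the first relation in (9).

In particular $e(s)\to1$. Together with the monotonicity of $r_n/s^2$, this gives the upper bound in (8) for $s_0=\infty$. The lower bound follows from Lemma 1 with $f=0$, since $\sigma$ is bounded.

*Small $s$.* Let $s_k\to0$. Choose an increasing sequence $n_k\ge k/s_k$ such that, at sample size $n_k$ and noise level $s_k$, formula (8) with $s_0=s_k$ has relative error at most $1/k$. This sequence belongs to case (I). Comparison with Theorems 1 and 2 gives

$$\frac{s_k^2}{e(s_k)}\sim\frac{2s_k}{\pi\kappa\log^{\beta-1}(1/s_k)},$$

which is the second relation in (9). ∎
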